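\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\dnec}{\widetilde{\Box}}
\newcommand{\LS}{\widetilde{\mathcal{L}}_{\mathbb{S}}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\typ}{{\bullet}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\seq}[1]{\langle #1\rangle}

\title{Simplifying and Repairing the Tableau Method for
Propositional Defeasible Standpoint Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Simplifying and Repairing the Tableau Method for PDSL}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof that propositional
defeasible standpoint logic has a sound, complete and terminating tableau
calculus whose outcome can be computed in \textsc{PSpace}. This result was stated by
Leisegang, Meyer and Varzinczak. For the rules printed in their paper it is
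false: we exhibit an unsatisfiable sentence whose tableau neither closes nor
terminates. We therefore prove it for a corrected calculus of eight rules,
keeping the whole language, the semantics and the complexity bound. The
calculus always chooses minimal witnesses, and it names each world by a sequence
of distinct sentences, so that termination is immediate. We also show that local
satisfiability is \textsc{PSpace}-hard.
\end{abstract}

\section{Introduction}

Standpoint logics~\cite{GR21} record the possibly conflicting views of several
agents by means of modal operators indexed by standpoints. Propositional
Defeasible Standpoint Logic (PDSL), due to Leisegang et al.~\cite{LMV25}, lets
these views have exceptions. Following Kraus et al.~\cite{KLM90} and Britz and
Varzinczak~\cite{BV13}, it orders worlds by typicality, and uses the order to
interpret a defeasible necessity (written here as~$\dnec_e$), a defeasible
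implication~$\leadsto$ and a defeasible sharpening~$\lesssim$.

The main result of Leisegang et al.\ is that a tableau algorithm for PDSL is
sound and complete for local satisfiability and needs only polynomial
space~\cite[Theorems~1 and~2]{LMV25}. Their calculus has twenty-three rules and
requires standpoint expressions in disjunctive normal form. Its analysis goes
through the rules and the possible shapes of these expressions case by case.
It also overlooks the following situation.

\begin{example}\label{ex:main}
Let $s$ be the vegetarian standpoint, and let $p$ say that eggs are acceptable.
The sentence $\alpha_0=\dnec_s p\wedge\dnec_s\neg p$ says that the most typical
$s$-worlds satisfy both $p$ and $\neg p$. Such worlds exist, so $\alpha_0$ is
unsatisfiable. The calculus of~\cite{LMV25} may excuse an $s$-world from
satisfying $p$ by creating a more typical one which satisfies~$p$. It may then
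excuse the new world from satisfying $\neg p$ in the same way, and so on
forever, without reaching a contradiction.
\end{example}

The two theorems thus fail for the printed rules
(Proposition~\ref{prop:counter}), and a correct proof has to change the
calculus. Our goal is to prove both theorems, for all of PDSL, with a calculus
that makes the argument short. There are three ingredients. First, all the
modal and defeasible operators of PDSL are definable from the universal modality
and a minimality operator~$\typ$, so only these two need rules of their own.
Second, when a world satisfies $\psi$ without being minimal for~$\psi$, we put a
\emph{minimal} $\psi$-world below it, as in tableaux for G\"odel--L\"ob and
preferential logic~\cite{Boolos93,GGOP09}. Third, a chain contains at most one
minimal $\psi$-world, so each world can be named by the repetition-free list of
sentences that led to it. There are finitely many such names and they are short,
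which accounts for both termination and the space bound. No normal form, loop
check or freshness condition is needed.

Section~\ref{sec:prelim} fixes the syntax and semantics of PDSL, and
Section~\ref{sec:core} reduces it to the two operators just mentioned.
Section~\ref{sec:tableau} presents the calculus and states the results.
Section~\ref{sec:related} traces the ideas to earlier work, and
Section~\ref{sec:conclusion} concludes. Full proofs are in the appendix. The
only outside result used for the two main theorems is Savitch's theorem that
$\textsc{NPSpace}=\textsc{PSpace}$~\cite{Savitch70}.

\section{Preliminaries}\label{sec:prelim}

In this section we recall the definitions of~\cite{LMV25}. Let $\mathcal P$ and
$\mathcal S$ be disjoint sets of atoms and standpoint symbols. The set
$\mathcal E$ of standpoint expressions and the language $\LS$ are given by
\begin{align*}
e&::= *\mid s\mid -e\mid e\cap e,\\
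\alpha&::=\top\mid p\mid e\lesssim e\mid\neg\alpha\mid\alpha\wedge\alpha
\mid\Box_e\alpha\mid\dnec_e\alpha\mid\alpha\leadsto\alpha,
\end{align*}
where $s\in\mathcal S$ and $p\in\mathcal P$. The other Boolean connectives are
abbreviations. In particular, $\alpha\to\beta$ stands for
$\neg(\alpha\wedge\neg\beta)$.

A strict partial order $\prec$ on $\Pi$ is \emph{well-founded} if, for every
$X\subseteq\Pi$ and every $\pi\in X\setminus\min_\prec X$, there is a
$\pi'\in\min_\prec X$ with $\pi'\prec\pi$. Finite strict partial orders are
well-founded.

\begin{definition}[\cite{LMV25}]
A \textbf{state-preferential standpoint structure} (SPSS)
$M=(\Pi,\sigma,\gamma,\prec)$ consists of a non-empty set $\Pi$ of
precisifications (worlds), a valuation $\gamma:\Pi\to2^{\mathcal P}$, a
well-founded strict partial order $\prec$ on $\Pi$, and a map
$\sigma:\mathcal E\to2^\Pi$ such that $\sigma(*)=\Pi$,
$\sigma(-e)=\Pi\setminus\sigma(e)$, $\sigma(e\cap d)=\sigma(e)\cap\sigma(d)$,
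and $\sigma(s)\neq\emptyset$ for all $s\in\mathcal S$.
\end{definition}

We write $\ext\alpha=\{\pi\in\Pi\mid\pi\Vdash\alpha\}$, leaving $M$ implicit.
Satisfaction is classical for $\top$, $\neg$ and $\wedge$, and otherwise
\[
\begin{array}{l@{\quad\text{iff}\quad}l}
\pi\Vdash p & p\in\gamma(\pi),\\
\pi\Vdash\Box_e\alpha & \sigma(e)\subseteq\ext\alpha,\\
\pi\Vdash\dnec_e\alpha & \min_\prec\sigma(e)\subseteq\ext\alpha,\\
\pi\Vdash e\lesssim d & \min_\prec\sigma(e)\subseteq\sigma(d),\\
\pi\Vdash\alpha\leadsto\beta &
   \pi\notin\min_\prec\ext\alpha\text{ or }\pi\in\ext\beta.
\end{array}
\]
A sentence $\alpha$ is \emph{locally satisfiable} if $\ext\alpha\neq\emptyset$
in some SPSS, and \emph{globally satisfiable} if $\ext\alpha=\Pi$ in some SPSS.
A finite set $\mathcal K\subseteq\LS$ \emph{preferentially entails} $\alpha$ if
$\ext\alpha=\Pi$ in every SPSS in which $\ext{\bigwedge\mathcal K}=\Pi$.

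\section{A Core Language for PDSL}\label{sec:core}

Each defeasible operator above refers to the minimal elements of a definable
set. We isolate this operation, and treat standpoint symbols as atoms.

\begin{definition}
\textbf{Core sentences} are given by
\[\psi::=\top\mid a\mid\neg\psi\mid\psi\wedge\psi\mid\Box\psi\mid\typ\psi
\qquad(a\in\mathcal P\cup\mathcal S).\]
A \textbf{core model} $(\Pi,V,\prec)$ consists of a non-empty set $\Pi$, a
valuation $V:\Pi\to2^{\mathcal P\cup\mathcal S}$ and a well-founded strict
partial order $\prec$ on $\Pi$. Atoms and Boolean connectives are read as usual,
and
\[\pi\Vdash\Box\psi\ \text{ iff }\ \ext\psi=\Pi,\qquad\qquad
\pi\Vdash\typ\psi\ \text{ iff }\ \pi\in\min\nolimits_\prec\ext\psi.\]
\end{definition}

\begin{definition}
The \textbf{translation} $t$ fixes $\top$, atoms and standpoint symbols, and
commutes with $\neg$ and $\wedge$. In standpoint expressions it replaces
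$*,-,\cap$ by $\top,\neg,\wedge$. Finally,
\begin{align*}
t(\Box_e\alpha)&=\Box(t(e)\to t(\alpha)), &
t(e\lesssim d)&=\Box(\typ t(e)\to t(d)),\\
t(\dnec_e\alpha)&=\Box(\typ t(e)\to t(\alpha)), &
t(\alpha\leadsto\beta)&=\typ t(\alpha)\to t(\beta).
\end{align*}
We let $\phi_\alpha$ be the conjunction of $t(\alpha)$ with the sentences
$\neg\Box\neg s$, for all $s\in\mathcal S$ occurring in~$\alpha$.
\end{definition}

No clause duplicates an argument, so the length of $\phi_\alpha$ is linear in
that of~$\alpha$.

\begin{proposition}\label{prop:translation}
A sentence $\alpha\in\LS$ is locally satisfiable iff $\phi_\alpha$ holds at some
world of some core model.
\end{proposition}

\section{Satisfiability Checking with Minimal Witnesses}\label{sec:tableau}

In this section we present the calculus and its properties. We first record why
the original rules cannot be kept.

\begin{proposition}\label{prop:counter}
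Let $\mathcal S=\{s\}$. The sentence $\alpha_0=\dnec_sp\wedge\dnec_s\neg p$ is
not locally satisfiable. However, in whatever order the rules
of~\cite[Fig.~2]{LMV25} are applied to it, every finite stage has an open branch
to which a rule is applicable.
\end{proposition}

Now fix $\alpha\in\LS$ and put $\phi=\phi_\alpha$. Let $C$ consist of the
subsentences of $\phi$ and their negations, so that $|C|=O(|\alpha|)$.

\begin{definition}
A \textbf{label} is a non-empty sequence of pairwise distinct members of~$C$. We
write $\last(w)$ for the last entry of $w$, and $w\cdot\psi$ for $w$ with $\psi$
appended. We write $v\lhd w$ if $w$ is a proper prefix of~$v$. A
\textbf{labelled sentence} $w::\psi$ consists of a label $w$ and a sentence
$\psi\in C$. The \textbf{root} is $\seq\phi::\phi$.
\end{definition}

Intuitively, $\seq\psi$ names a $\psi$-world, and $w\cdot\psi$ names a
$\psi$-world below~$w$. Thus $v\lhd w$ says that $v$ is more typical than~$w$.
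The rules are in Figure~\ref{fig:rules}. Each has a numerator and one or two
denominators, separated by~``$\mid$''. If the sentences of the numerator are
in~$C$, then so are those of the denominators.

\begin{figure}[t]
\centering
\textbf{1. Classical Rules:}
\[
(\neg)\ \frac{w::\neg\neg\psi}{w::\psi}\qquad
(\wedge)\ \frac{w::\psi\wedge\chi}{w::\psi,\ w::\chi}\qquad
(\vee)\ \frac{w::\neg(\psi\wedge\chi)}{w::\neg\psi\ \mid\ w::\neg\chi}
\]
\textbf{2. Universal Modality Rules:}
\[
(\Box)\ \frac{w::\Box\psi,\ \ v::\chi}{v::\psi}\qquad
(\Diamond)\ \frac{w::\neg\Box\psi}{\seq{\neg\psi}::\neg\psi}
\]
\textbf{3. Minimality Rules:}
\[
(\typ)\ \frac{w::\typ\psi}{w::\psi}\qquad
(\lhd)\ \frac{w::\typ\psi,\ \ v::\chi}{v::\neg\psi}\ \text{ if }v\lhd w
\]
\[
(\neg\typ)\ \frac{w::\neg\typ\psi}
                 {w::\neg\psi\ \mid\ (w\cdot\typ\psi)::\typ\psi}
\]
The second denominator of $(\neg\typ)$ is omitted if $\typ\psi$ is already an
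entry of~$w$.
\caption{The tableau rules. The premise $v::\chi$ only says that $v$ occurs on
the branch.}
\label{fig:rules}
\end{figure}

\begin{definition}
A \textbf{branch} is a set of labelled sentences. It is \textbf{closed} if it
contains some $w::\neg\top$ or some pair $w::\psi$, $w::\neg\psi$, and
\textbf{open} otherwise. A rule instance is \textbf{applicable} to an open
branch $B$ if $B$ includes its numerator and none of its denominators. Applying
it replaces $B$ by the branches $B\cup D$, one for each denominator~$D$.
\end{definition}

\begin{definition}
A \textbf{tableau} for $\alpha$ is a set of branches obtained from the single
branch $\{\seq\phi::\phi\}$ by applying rules, in any order. It is
\textbf{saturated} if no rule is applicable to any of its branches, and
\textbf{open} if one of its branches is open.
\end{definition}

\begin{example}[Example~\ref{ex:main} continued]
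For $\alpha_0$ we have
$\phi=\Box(\typ s\to p)\wedge\Box(\typ s\to\neg p)\wedge\neg\Box\neg s$.
Suppose a saturated tableau had an open branch. The first two conjuncts put
$\neg\typ s$ at each of its labels, and the third gives $w::s$ for
$w=\seq{\neg\neg s}$. Rule $(\neg\typ)$ then gives $w::\neg s$ or
$(w\cdot\typ s)::\typ s$, and either closes the branch.
\end{example}

To save space, the \emph{tableau algorithm} in Figure~\ref{fig:algorithm}
applies the rules depth-first, one label at a time. We call $(\neg)$,
$(\wedge)$, $(\vee)$, $(\typ)$ and $(\neg\typ)$ the \emph{local rules}, and
sentences of the form $\Box\psi$ or $\neg\Box\psi$ \emph{global}. The algorithm
guesses in advance which global sentences will appear. Its parameter $X$ holds
the sentences which $(\Box)$ and $(\lhd)$ demand at the current label.

\begin{figure}[t]
\textsc{Main}: Guess a set $G\subseteq C$ of global sentences. For each
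$\chi\in\{\phi\}\cup\{\neg\psi\mid\neg\Box\psi\in G\}$, call
$\textsc{Expand}(\seq\chi,\{\psi\mid\Box\psi\in G\})$. Accept if no call, at any
depth, rejects.

\medskip
$\textsc{Expand}(w,X)$:
\begin{enumerate}
\item Let $B=\{w::\chi\mid\chi\in X\cup\{\last(w)\}\}$. While a local rule with
numerator labelled $w$ is applicable to $B$, guess one of its denominators and
add it to~$B$.
\item Reject if $B$ is closed or contains $w::\chi$ for a global
$\chi\notin G$.
\item For each label $v\neq w$ in $B$ in turn, call
$\textsc{Expand}(v,\,X\cup\{\neg\psi\mid w::\typ\psi\in B\})$.
\end{enumerate}
\caption{The tableau algorithm.}
\label{fig:algorithm}
\end{figure}

We can now state the two main theorems. Both concern the rules of
Figure~\ref{fig:rules}, and both hold for every $\alpha\in\LS$, with arbitrary
nesting of operators and arbitrary standpoint expressions.

\begin{theorem}[Complexity]\label{thm:complexity}
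Every sequence of rule applications for $\alpha$ is finite. A saturated tableau
for $\alpha$ is open iff the tableau algorithm has an accepting run. All runs
use polynomial space, and so openness is decidable in \textsc{PSpace}.
\end{theorem}

\begin{theorem}[Soundness and Completeness]\label{thm:correct}
A saturated tableau for $\alpha$ is open iff $\alpha$ is locally satisfiable.
\end{theorem}

The sentence $\Box_*\beta$ holds at a world iff $\ext\beta=\Pi$. Hence $\alpha$
is globally satisfiable iff $\Box_*\alpha$ is locally satisfiable, and
$\mathcal K$ preferentially entails $\alpha$ iff
$\Box_*(\bigwedge\mathcal K)\wedge\neg\alpha$ is not locally satisfiable. This
gives the following.

\begin{corollary}
Local satisfiability, global satisfiability and preferential entailment from
finite knowledge bases in PDSL are in \textsc{PSpace}.
\end{corollary}

Our last result is not needed for the theorems. It shows that the bound is
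tight. It also shows that no calculus which builds its models on the labels of
an open branch can have the polynomial branches claimed in~\cite{LMV25}. This is
why our algorithm never stores a whole branch.

\begin{proposition}\label{prop:hard}
Local satisfiability in PDSL is \textsc{PSpace}-hard. Moreover, for each
$m\geq1$ there is a locally satisfiable sentence with $O(m)$ symbols that holds
only in structures with at least $2^m$ worlds.
\end{proposition}

\section{Related Work}\label{sec:related}

The closest work is that of Leisegang et al.~\cite{LMV25}, to whom the logic and
the formulation of the two theorems are due. All our remarks on it refer to the
arXiv version. Their calculus extends that of Britz and Varzinczak~\cite{BV13}.
In a later paper, the same authors treat standpoint symbols as atoms in order to
translate a conditional fragment of PDSL into propositional
conditionals~\cite{LMV26}. They also express $\Box_e$ and $\dnec_e$ through
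$\Box_*$ and situated conditionals $\alpha\leadsto_e\beta$.
Section~\ref{sec:core} is a variant of these two observations. That paper is
concerned with non-monotonic entailment for the fragment, while Leisegang, Meyer
and Rudolph~\cite{LMR26} study a different logic, in which the standpoints
themselves hold defeasible beliefs.

The techniques we use are known. The operator $\typ$ is the typicality operator
of Booth et al.~\cite{BMV12}, read here over partial orders rather than
rankings. Obtaining termination from minimal witnesses is the idea behind the
tableau rule for G\"odel--L\"ob logic~\cite{Boolos93}, which Giordano et
al.~\cite{GGOP09} brought to the logics of Kraus et al. Our rules $(\lhd)$ and
$(\neg\typ)$ adapt it, without a separate modality for the order. Sequences as
labels, and completeness via Hintikka sets, are standard in prefixed
tableaux~\cite{Fitting83}. Depth-first search in polynomial space and the tree
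encoding behind Proposition~\ref{prop:hard} go back to Ladner~\cite{Ladner77}.
Guessing the global sentences first is a familiar way of handling the universal
modality. Our contribution is the counterexample, and the combination of these
techniques into a correct and short treatment of full PDSL.

\section{Conclusion}\label{sec:conclusion}

In this paper, we showed that the original tableau calculus for PDSL can run
forever on an unsatisfiable sentence, and replaced it by eight rules which are
sound, complete and terminating, and whose outcome can be computed in
\textsc{PSpace}. Termination follows from the definition of a label. Soundness
comes from one map from labels to worlds, and completeness from one induction on
core sentences.

For future work, it would be useful to see how far the same labels carry over to
defeasible standpoints in description logics, where roles create a second kind
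of successor.

\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:core}}

\noindent\textbf{Proposition~\ref{prop:translation}.}
\textit{A sentence $\alpha\in\LS$ is locally satisfiable iff $\phi_\alpha$ holds
at some world of some core model.}

\begin{proof}
Putting $V(\pi)=\gamma(\pi)\cup\{s\in\mathcal S\mid\pi\in\sigma(s)\}$ identifies
the SPSSs with the core models in which $\ext s\neq\emptyset$ for all
$s\in\mathcal S$. Each clause of $t$ restates the corresponding semantic clause,
so induction gives $\sigma(e)=\ext{t(e)}$ and $\ext\beta=\ext{t(\beta)}$ for all
$e\in\mathcal E$ and $\beta\in\LS$. This proves the forward direction.
Conversely, suppose $\phi_\alpha$ holds at a world of a core model. Then
$\ext s\neq\emptyset$ for each $s$ occurring in~$\alpha$. Make all other
standpoint symbols true everywhere. This does not affect $\phi_\alpha$, and it
yields an SPSS in which $\alpha$ holds at the same world. \qed
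\end{proof}

\subsection{Proofs of the Theorems in Section~\ref{sec:tableau}}

A \textbf{Hintikka set} is an open set of labelled sentences which contains the
root, and which includes a denominator of every rule instance whose numerator it
includes.

\begin{lemma}\label{lem:hintikka}
A saturated tableau for $\alpha$ is open iff there is a Hintikka set.
\end{lemma}

\begin{proof}
An open branch of a saturated tableau is a Hintikka set. Conversely, a Hintikka
set $H$ includes the initial branch, and applying a rule to a branch included in
$H$ produces at least one branch included in~$H$. So every tableau has a branch
included in $H$, and this branch is open. \qed
\end{proof}

\noindent\textbf{Complexity and Termination Proof:}

\begin{proof}[of Theorem~\ref{thm:complexity}]
There are finitely many labelled sentences, and each rule application replaces a
branch by at most two strictly larger ones. So every sequence of applications is
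finite.

In the algorithm, each recursive call extends the label by one entry, so the
recursion depth is at most~$|C|$. A call stores $w$, $X$ and at most $2|C|$
labelled sentences. Hence every run halts and uses polynomial space. By
Lemma~\ref{lem:hintikka} and Savitch's theorem, it remains to show that there is
an accepting run iff there is a Hintikka set.

Given an accepting run, let $H$ be the union of the sets $B$ of all its calls.
It contains the root. Each label $v$ of $H$ is expanded exactly once, and the
set $B$ of that call contains every sentence labelled $v$ in $H$, since the
caller contributes only $v::\last(v)$. By steps~1 and~2, therefore, $H$ is open,
no local rule is applicable to it, and its global sentences lie in~$G$. Rule
$(\Diamond)$ is not applicable, because \textsc{Main} expands $\seq{\neg\psi}$
for each $\neg\Box\psi\in G$. Rule $(\Box)$ is not applicable, because every $X$
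includes $\{\psi\mid\Box\psi\in G\}$. Finally, if $v\lhd w$, then the call for
$v$ is nested in the call for $w$, so by step~3 rule $(\lhd)$ is not applicable.
Thus $H$ is a Hintikka set.

Given a Hintikka set $H$, guess as $G$ the global sentences which carry a label
in $H$, and in step~1 always guess a denominator included in~$H$. We check, by
induction on the length of $w$, that this is possible and keeps $B\subseteq H$.
We have $w::\last(w)\in H$, because it is the root, or is demanded by
$(\Diamond)$, or belongs to the caller's set~$B$. Rules $(\Box)$ and $(\lhd)$
then give $w::\chi\in H$ for all $\chi\in X$. So $B\subseteq H$ initially, and
$H$ includes a denominator of each rule applied in step~1. Hence step~2 never
rejects. \qed
\end{proof}

\noindent\textbf{Completeness Proof:}

\begin{lemma}[Completeness]\label{lem:complete}
If there is a Hintikka set $H$, then $\phi$ holds at some world of some core
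model.
\end{lemma}

\begin{proof}
Let $\Pi$ be the set of labels in $H$, ordered by $\lhd$, and let
$V(w)=\{a\in\mathcal P\cup\mathcal S\mid w::a\in H\}$. This is a core model, as
$\lhd$ is a finite strict partial order. We show, by induction on the
subsentence $\psi$ of $\phi$, that for all $w\in\Pi$,
\[w::\psi\in H\ \Longrightarrow\ w\Vdash\psi
\qquad\text{and}\qquad
w::\neg\psi\in H\ \Longrightarrow\ w\nVdash\psi.\]
For $\top$ and atoms, this follows from the definition of $V$ and the openness
of~$H$. For negations and conjunctions, it follows from the induction hypothesis
(IH) and rules $(\neg)$, $(\wedge)$ and $(\vee)$. Two cases remain.
\begin{itemize}
\item $\psi=\Box\chi$. If $w::\Box\chi\in H$, then $(\Box)$ puts $\chi$ at every
label, so $\ext\chi=\Pi$ by IH. If $w::\neg\Box\chi\in H$, then $(\Diamond)$
puts $\neg\chi$ at some label, so $\ext\chi\neq\Pi$ by IH.
\item $\psi=\typ\chi$. If $w::\typ\chi\in H$, then $(\typ)$ puts $\chi$ at $w$
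and $(\lhd)$ puts $\neg\chi$ at every $v\in\Pi$ with $v\lhd w$. By IH, $w$ is a
minimal element of $\ext\chi$. If $w::\neg\typ\chi\in H$, then by $(\neg\typ)$
and $(\typ)$, either $w::\neg\chi\in H$ or $v::\chi\in H$ for
$v=w\cdot\typ\chi$, where $v\lhd w$. In both cases, by IH, $w$ is not a minimal
element of $\ext\chi$.
\end{itemize}
Since $H$ contains the root, $\seq\phi\Vdash\phi$. \qed
\end{proof}

\noindent\textbf{Soundness Proof:}

\begin{lemma}[Soundness]\label{lem:sound}
If $\phi$ holds at some world of a core model $(\Pi,V,\prec)$, then there is a
Hintikka set.
\end{lemma}

\begin{proof}
Define a partial map $f$ from labels to $\Pi$ by recursion on length. Let
$f(\seq\psi)$ be any element of $\ext\psi$. If $f(w)$ is defined, let
$f(w\cdot\psi)$ be any $\pi\in\ext\psi$ with $\pi\prec f(w)$. Where there is no
such element, leave $f$ undefined. The domain of $f$ is closed under non-empty
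prefixes. On this domain $f(w)\Vdash\last(w)$, and by transitivity $v\lhd w$
implies $f(v)\prec f(w)$. Put
\[H=\{w::\psi\mid\psi\in C,\ f(w)\text{ is defined, and }f(w)\Vdash\psi\}.\]
This set is open and contains the root. Suppose it includes the numerator of a
rule instance. For $(\neg)$, $(\wedge)$, $(\vee)$, $(\Box)$, $(\typ)$ and
$(\lhd)$, the semantic clauses show directly that it includes a denominator. For
$(\Diamond)$, we have $\ext{\neg\psi}\neq\emptyset$, so $f(\seq{\neg\psi})$ is
defined and satisfies~$\neg\psi$.

For $(\neg\typ)$, let $f(w)\Vdash\neg\typ\psi$. If $f(w)\Vdash\neg\psi$, then
$H$ includes the first denominator. Otherwise $f(w)$ is a non-minimal element of
$\ext\psi$, and well-foundedness gives a $\pi\prec f(w)$ with
$\pi\Vdash\typ\psi$. If $\typ\psi=\last(u)$ for a prefix $u$ of $w$ (possibly
$w$ itself), then $f(u)$ would be minimal in $\ext\psi$, although
$\pi\in\ext\psi$ and $\pi\prec f(u)$. So $\typ\psi$ is not an entry of~$w$.
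Hence $w\cdot\typ\psi$ is a label, $\pi$ shows that $f$ is defined on it, and
$H$ includes the second denominator. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:correct}]
By Lemma~\ref{lem:hintikka}, a saturated tableau for $\alpha$ is open iff there
is a Hintikka set. By Lemmas~\ref{lem:complete} and~\ref{lem:sound} and
Proposition~\ref{prop:translation}, there is one iff $\alpha$ is locally
satisfiable. \qed
\end{proof}

\subsection{Proofs of the Propositions in Section~\ref{sec:tableau}}

Neither of these results is used above.

\begin{proof}[of Proposition~\ref{prop:counter}]
In every SPSS, $\sigma(s)$ is non-empty and so has a minimal element. This
element cannot satisfy both $p$ and $\neg p$, so $\alpha_0$ is not locally
satisfiable.

In~\cite{LMV25}, labels are numbers, the tableau starts from $0::\alpha_0$, and
$W_e$ is the set of labels assigned to~$e$. For the index $s$, the rule for
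defeasible necessity reads
\[(\dnec^+)\quad\frac{n::\dnec_s\beta;\ \ n'\in W_s}
{n'::\beta\ \ \mid\ \ n^\star::\beta;\ n^\star\prec n',\ n^\star\in W_s},\]
where $n^\star$ is fresh. It is applicable unless existing labels already meet
all the conditions of a denominator. The other rules that come into play for
$\alpha_0$ are $(\wedge)$, two rules which put labels in $W_*$, and a rule which
puts a fresh label in $W_s$ if $W_s$ is empty and nothing else applies.

Follow the branch which takes the second denominator at every application of
$(\dnec^+)$. On it, label $0$ carries only $\alpha_0$ and its conjuncts, and
every other label carries at most one sentence, namely $p$ or $\neg p$. No label
is put in a set $W_{-e}$, and none is declared minimal. The three closure rules
$(\bot)$, $(\bot_-)$ and $(\bot_\prec)$ of~\cite{LMV25} require, respectively, a
sentence and its negation at one label, a label in some $W_{-e}$, and a label
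declared minimal. So the branch stays open. While $W_s$ is empty, some rule is
applicable to it. Afterwards, its newest label lies in $W_s$, has no label below
it, and lacks one of $p$ and $\neg p$, so $(\dnec^+)$ is applicable. \qed
\end{proof}

In particular, the count of rule applications in the complexity proof
of~\cite{LMV25} fails, since $(\dnec^+)$ applies again to the labels it creates.
The completeness proof there relies on this count to show that the order on a
branch is well-founded.

\begin{proof}[of Proposition~\ref{prop:hard}]
Deciding the truth of a closed quantified Boolean formula
$\Phi=Q_1x_1\dots Q_mx_m\,\theta$, with $\theta$ quantifier-free, is
\textsc{PSpace}-complete~\cite{SM73}. In $\LS$ we can express $\typ\beta$ as
$\neg(\beta\leadsto\neg\top)$. Take new atoms $\ell_0,\dots,\ell_m$. Let
$\Lambda_i=\{x_i,\neg x_i\}$ if $Q_i=\forall$, and $\Lambda_i=\{\top\}$ if
$Q_i=\exists$. Let $\alpha_\Phi=\ell_0\wedge\Box_*\delta$, where $\delta$ is the
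conjunction of $\ell_m\to\theta$ and, for $1\leq i\leq m$, the sentences
\begin{align}
\ell_{i-1}&\to\neg\typ(\ell_{i-1}\vee(\ell_i\wedge\lambda))
  &&(\lambda\in\Lambda_i),\label{eq:branch}\\
(\ell_i\wedge\lambda)&\to\typ(\ell_i\vee\neg\lambda)
  &&(\lambda\in\{x_i,\neg x_i\}).\label{eq:keep}
\end{align}

Suppose $\Phi$ is true. Take the tree of partial assignments of a winning
strategy for the existential player, with proper extensions lying lower. At each
node of depth $i$, let the true atoms be $\ell_i$ and the variables which the
node sets to true. Put $\sigma(s)=\Pi$ for all $s\in\mathcal S$. Each node of
depth $i-1$ has a child satisfying $\ell_i\wedge\lambda$ for each
$\lambda\in\Lambda_i$, which gives~\eqref{eq:branch}. The nodes below a node of
depth $i$ falsify $\ell_i$ and agree with it on $x_i$, which
gives~\eqref{eq:keep}. The leaves satisfy $\theta$, so $\alpha_\Phi$ holds at the
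top of the tree.

Conversely, suppose $\pi_0\Vdash\alpha_\Phi$ in some SPSS. Let
$\lambda\in\Lambda_i$. By~\eqref{eq:branch} and well-foundedness, every
$\ell_{i-1}$-world has below it a minimal element of
$\ext{\ell_{i-1}\vee(\ell_i\wedge\lambda)}$. By~\eqref{eq:branch} again, this
element falsifies $\ell_{i-1}$, so it satisfies $\ell_i\wedge\lambda$. Choosing
such elements repeatedly from $\pi_0$ gives a tree of chains
$\pi_0\succ\dots\succ\pi_m$ with $\pi_i\Vdash\ell_i$, which splits on the value
of $x_i$ whenever $Q_i=\forall$. By~\eqref{eq:keep}, $\pi_m$ agrees with $\pi_i$
on $x_i$, and moreover $\pi_m\Vdash\theta$. So the tree is a winning strategy,
and $\Phi$ is true.

Finally, for $\Phi=\forall x_1\dots\forall x_m\top$, the sentence $\alpha_\Phi$
has $O(m)$ symbols, and the leaves of this tree realise all $2^m$ assignments.
\qed
\end{proof}

\end{document}
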